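# A Short Convergence Proof for the Hybrid Extragradient Method for Split Feasibility and Fixed Point Problems, with a Corrected Step-Size Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, elementary proof of the strong convergence theorem of Deepho, Kumam and Kumam for the split feasibility problem and an infinite family of nonexpansive mappings in real Hilbert spaces. It uses no weak convergence, no maximal monotone operators and no limit of $W$-mappings. We include the step-size condition $\lambda_n(\alpha_n+\|A\|^2)\le 1$, which the original proof uses without stating it, and show that the theorem can fail without it. Under the original hypotheses alone, the same proof shows that the conclusion holds exactly when no step cuts off the nearest solution, and in particular for all sufficiently large values of the constant $k$ in the method.**

***Index Terms*—Split feasibility problem, Common fixed points, Extragradient method, Shrinking projection, $W$-mapping, Strong convergence**

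## I. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem (SFP), posed in 1994 by Censor and Elfving [1], asks for an element of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

In 2002, Byrne [2] treated it by the CQ iteration

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big). \tag{2}$$

This is the projected gradient method for $f(x)=\frac12 d(Ax,Q)^2$. The regularized function $f_\alpha=f+\frac\alpha2\|\cdot\|^2$, studied by Xu [3], has gradient

$$\nabla f_\alpha=A^*(I-P_Q)A+\alpha I. \tag{3}$$

Only formula (3) is needed below, and it may be taken as a definition.

The extragradient method of Korpelevich [4] evaluates a monotone operator $B$ twice per step:

$$y_n=P_C(x_n-\lambda Bx_n),\qquad x_{n+1}=P_C(x_n-\lambda By_n). \tag{4}$$

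Ceng, Wong and Yao [5] applied a hybrid form of (4) to the operators (3). The shrinking projection method of Takahashi, Takeuchi and Kubota [6] obtains strong convergence by projecting the initial point onto a decreasing sequence of convex sets.

In 2014, Deepho, Kumam and Kumam [7] combined these methods with the mappings $W_n$ generated by nonexpansive mappings $S_i:C\to C$ and weights $\xi_i$; see (9) below. Starting from $x_1=x_0\in C$ and $C_1=C$, they set

$$\begin{cases}
y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}x_n),\\
g_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}y_n),\\
z_n=\beta_nx_n+(1-\beta_n)W_ng_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases} \tag{5}$$

where $\varepsilon_n=2\alpha_n\lambda_nk(k+\|y_n\|)$. (Their statement prints $\|y\|$; Step 1 of their proof shows that $\|y_n\|$ is meant.)

Put $F=\bigcap_{i\ge1}Fix(S_i)\cap\Gamma$. Theorem 12 of [7] assumes that $F\ne\emptyset$, $\sup_{p\in F}\|p\|\le k$, $0<\alpha_n\to0$, $\{\lambda_n\}\subset[a,b]\subset(0,1/\|A\|^2)$ and $\{\beta_n\}\subset[c,d]\subset(0,1)$. Its supporting lemmas take the weights positive and bounded away from $1$. It asserts that $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_Fx_0$.

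This statement needs a correction. The last inequality of [7, (16)] uses

$$\lambda_n(\alpha_n+\|A\|^2)\le1 \tag{6}$$

for every $n$, whereas the hypotheses give (6) only for large $n$. Example 6 shows that one early violation can make the conclusion false. Theorem 3 proves the result under (6). It also covers every instance of the printed statement in which the conclusion is true. In particular, Corollary 4 dispenses with (6) when $k$ is sufficiently large.

The proof in [7], the only one known to us, uses averaged mappings, weak cluster points, the demiclosedness principle, a maximal monotonicity theorem, the description of $\Gamma$ by a variational inequality, three lemmas on $\lim_nW_n$, and a criterion for passing from weak to strong convergence. We need none of these. We first show that $\{x_n\}$ is Cauchy, and then identify its limit by passing to the limit in two inequalities.

The ingredients have precedents. Kimura and Takahashi [8] prove convergence of shrinking projections before identifying the limit, and the Cauchy argument in Step 2 appears in Bauschke, Chen and Wang [9, Lemma 1.2]. Step 1 is Korpelevich's estimate, arranged as in Nemirovski [10]. In it we keep the term $d(Ay_n,Q)^2$, as is done for CQ methods in [11], which makes the variational inequality unnecessary.

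Analysing $W$-mappings layer by layer is also an established idea; see Shimoji and Takahashi [12] and Ezawa [13]. Closest to Step 4 is the work of Sulaver [14, Theorem 3.1 and Corollary 3.2], which already avoids $\lim_nW_n$ and allows all weights in $(0,1)$. That argument telescopes a weighted sum over all layers and converts it into bounds on the residuals $\|S_ix-x\|$. With a strong limit already in hand, we replace both operations by a one-step induction.

## II. Preliminaries

The arrow $\to$ always denotes norm convergence. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(S)$ is its set of fixed points.

We use two textbook facts about a real Hilbert space $H$. The nearest point $P_Kx$ to $x$ in a nonempty closed convex set $K\subset H$ satisfies

$$\langle x-P_Kx,\,v-P_Kx\rangle\le0,\qquad v\in K, \tag{7}$$

as one sees by differentiating the squared distance to $x$ along the segment from $P_Kx$ to $v$. Expanding the squares gives

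$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{8}$$

The next two lemmas are standard, and we include their proofs.

**Lemma 1.** *Let $K\subset H$ be nonempty, closed and convex.*

(i) *$P_K$ and $I-P_K$ are $1$-Lipschitz.*

(ii) *If $w=P_K(x-h)$ and $v\in K$, then*
$$\|w-v\|^2+\|x-w\|^2\le\|x-v\|^2+2\langle h,v-w\rangle.$$

*Proof:* (i) By two applications of (7), the vectors $P_Kx-P_Ky$ and $(I-P_K)x-(I-P_K)y$ have a nonnegative inner product. Hence neither is longer than their sum $x-y$.

(ii) The left side minus the right side equals $2\langle x-h-w,v-w\rangle$, which is nonpositive by (7). ■

**Lemma 2.** *For $\alpha\ge0$, the mapping $\nabla f_\alpha$ is $(\alpha+\|A\|^2)$-Lipschitz, and*
$$\langle\nabla f_\alpha y,q-y\rangle\le\alpha\|q\|\|y\|-d(Ay,Q)^2,\qquad y\in H_1,\ q\in\Gamma.$$

*Proof:* The first claim follows from (3) and Lemma 1(i). For the second, put $r=Ay-P_QAy$. Since $Aq\in Q$, (7) gives
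$$\langle A^*r,q-y\rangle=\langle r,Aq-P_QAy\rangle-\|r\|^2\le-\|r\|^2.$$
Now add $\alpha\langle y,q-y\rangle\le\alpha\|q\|\|y\|$. ■

Given nonexpansive mappings $S_i:C\to C$ and weights $\xi_i\in(0,1)$, $i\ge1$, the *$W$-mappings* [12] are defined by

$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}. \tag{9}$$

We put $S_0=I$, so that $W_n=S_0U_{n,1}$. Let $q$ be a common fixed point of the $S_i$, and let $x\in C$. The set $\{v\in C:\|v-q\|\le\|x-q\|\}$ is convex, contains $x$, and is mapped into itself by every $S_i$. The recursion (9) therefore never leaves it, so

$$\|S_iU_{n,i+1}x-q\|\le\|x-q\|,\qquad0\le i\le n. \tag{10}$$

Finally, $F$ is closed and convex, so $P_F$ is defined when $F\neq\emptyset$. Only the convexity of $Fix(S_i)$ needs comment. If $p,p'\in Fix(S_i)$ and $v=\theta p+(1-\theta)p'$ with $\theta\in[0,1]$, then (8) gives
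$$\|S_iv-v\|^2\le\theta\|v-p\|^2+(1-\theta)\|v-p'\|^2-\theta(1-\theta)\|p-p'\|^2=0.$$

## III. Main results

**Theorem 3.** *Let $S_i:C\to C$, $i\ge1$, be nonexpansive with $F=\bigcap_{i\ge1}Fix(S_i)\cap\Gamma\ne\emptyset$, and let $W_n$ be given by (9) with $0<\xi_i<1$. Let $x_1=x_0\in C$, $C_1=C$, $q=P_Fx_0$ and $k\ge\|q\|$. Assume that*

(i) *$\alpha_n\ge0$ and $\alpha_n\to0$;*

(ii) *$\{\lambda_n\}\subset[a,b]\subset(0,1/\|A\|^2)$;*

(iii) *$\{\beta_n\}\subset[0,d]$ for some $d<1$.*

*If (6) holds for every $n$, then (5) is well defined and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $q$.*

*Without (6), the same conclusion holds if and only if $q$ lies in every set $C_n$ generated by (5).*

*Proof:* Write
$$B_n=\lambda_n\nabla f_{\alpha_n},\qquad t_n=\lambda_n(\alpha_n+\|A\|^2),\qquad D_n=\|x_n-y_n\|^2+\|y_n-g_n\|^2.$$
Then $B_n$ is $t_n$-Lipschitz and $\limsup t_n\le b\|A\|^2<1$. The inequality defining $C_{n+1}$ is affine in $z$. Hence these sets are closed and convex, and the iteration continues as long as they contain $q$.

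**Step 1.** *If $q\in C_n$ and $t_n\le1$, then $q\in C_{n+1}$.*

Lemma 1(ii), applied to the projections $g_n$ and $y_n$, gives
$$\begin{aligned}
\|g_n-q\|^2+\|x_n-g_n\|^2&\le\|x_n-q\|^2+2\langle B_ny_n,q-g_n\rangle,\\
D_n&\le\|x_n-g_n\|^2+2\langle B_nx_n,g_n-y_n\rangle.
\end{aligned}$$
Adding these, we get
$$\|g_n-q\|^2+D_n\le\|x_n-q\|^2+2\langle B_ny_n,q-y_n\rangle+2\langle B_nx_n-B_ny_n,g_n-y_n\rangle.$$
The last term is at most $2t_n\|x_n-y_n\|\|g_n-y_n\|\le t_nD_n$. So, whatever the value of $t_n$, Lemma 2 and (10) yield

$$\|W_ng_n-q\|^2+(1-t_n)D_n+2\lambda_nd(Ay_n,Q)^2\le\|x_n-q\|^2+2\alpha_n\lambda_nk\|y_n\|. \tag{11}$$

If $t_n\le1$, then both $W_ng_n$ and $x_n$ lie in the closed ball about $q$ of squared radius $\|x_n-q\|^2+\varepsilon_n$. So does their convex combination $z_n$, which means that $q\in C_{n+1}$.

Thus (6) implies that $q\in C_n$ for all $n$. So does the conclusion $x_m\to q$, because $C_n$ is closed and contains $x_m$ for $m\ge n$. It remains to prove convergence from (i)–(iii) and the assumption that $q\in C_n$ for all $n$.

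**Step 2.** *The sequences $\{x_n\}$, $\{z_n\}$ and $\{W_ng_n\}$ have a common limit $u\in C$ with $\|u-x_0\|\le\|q-x_0\|$.*

For $m\ge n$ we have $x_n=P_{C_n}x_0$ and $x_m\in C_n$. Lemma 1(ii) with $h=0$ gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
The numbers $\|x_n-x_0\|$ are therefore nondecreasing. They are at most $\|q-x_0\|$, so they converge, and the same inequality shows that $\{x_n\}$ is Cauchy. Its limit $u$ lies in every $C_n$ and satisfies $\|u-x_0\|\le\|q-x_0\|$.

Since $\|y_n-x_n\|\le\|B_nx_n\|$, the sequence $\{y_n\}$ is bounded, and so $\varepsilon_n\to0$. Now $u\in C_{n+1}$ gives
$$\|z_n-u\|^2\le\|x_n-u\|^2+\varepsilon_n\to0.$$
By (iii), $W_ng_n-x_n=(z_n-x_n)/(1-\beta_n)\to0$.

**Step 3.** *We have $y_n\to u$, $g_n\to u$ and $u\in\Gamma$.*

In (11), the first term and the right side both tend to $\|u-q\|^2$. Since $\limsup t_n<1$ and $\lambda_n\ge a>0$, it follows that $D_n\to0$ and $d(Ay_n,Q)\to0$. Hence $y_n\to u$, $g_n\to u$ and $Au\in Q$.

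**Step 4.** *Every $S_i$ fixes $u$.*

Put $w_{n,i}=S_iU_{n,i+1}g_n$ for $0\le i\le n$. By (9),

$$w_{n,i-1}=S_{i-1}\big(\xi_iw_{n,i}+(1-\xi_i)g_n\big),\qquad1\le i\le n. \tag{12}$$

Since $S_{i-1}$ does not increase the distance to $q$, (8) and (10) give
$$\xi_i(1-\xi_i)\|w_{n,i}-g_n\|^2\le\|g_n-q\|^2-\|w_{n,i-1}-q\|^2.$$
As $g_n\to u$, this shows for each fixed $i$ that $w_{n,i-1}\to u$ implies $w_{n,i}\to u$. But $w_{n,0}=W_ng_n\to u$, so $w_{n,i}\to u$ for every $i$. Letting $n\to\infty$ in (12) gives $u=S_{i-1}u$ for every $i\ge1$.

Thus $u\in F$ and $\|u-x_0\|\le\|q-x_0\|$. The nearest point of $F$ to $x_0$ is unique, so $u=q$. ■

The hypotheses of [7] allow any upper bound $k$ for the norms of the points of $F$. For a large enough choice, (6) is unnecessary.

**Corollary 4.** *Fix all the data of Theorem 3 except $k$, and assume (i)–(iii) but not (6). There is a number $k_0\ge\|q\|$, depending on these data, such that for every $k\ge k_0$ the iteration (5) is well defined and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $q$.*

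*Proof:* By Theorem 3 and Step 1, it suffices to show that $q\in C_n$ implies $q\in C_{n+1}$ for the finitely many $n$ with $t_n>1$. If $q\in C_n$, then $\|x_n-x_0\|\le\|q-x_0\|$. Also $\|y_n-g_n\|\le t_n\|x_n-y_n\|$ by Lemma 1(i), so
$$D_n\le(1+t_n^2)\|B_nx_n\|^2\le(1+t_n^2)\big(\|B_nx_0\|+t_n\|q-x_0\|\big)^2=:M_n.$$
The numbers $M_n$ do not depend on $k$. Choose $k_0\ge\|q\|$ with $2k_0^2\ge M_n$ at these finitely many indices.

By (ii), $t_n-1<\alpha_n\lambda_n$, and so $(t_n-1)D_n\le2\alpha_n\lambda_nk^2$ for $k\ge k_0$. Then (11) gives $\|W_ng_n-q\|^2\le\|x_n-q\|^2+\varepsilon_n$, and $q\in C_{n+1}$ follows as in Step 1. ■

The single-mapping result [7, Corollary 13] follows with the same correction.

**Corollary 5.** *Theorem 3 remains true if every $W_n$ is replaced by one nonexpansive mapping $S:C\to C$ and $F=Fix(S)\cap\Gamma\neq\emptyset$.*

*Proof:* Steps 1–3 use no property of $W_n$ other than $\|W_nx-q\|\le\|x-q\|$. Step 4 reduces to $Su=\lim_nSg_n=u$. ■

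Finally, for a prescribed $k$, condition (6) cannot be omitted and its constant $1$ cannot be increased.

**Example 6.** Fix $t>1$ and $k\ge0$. Let $C=H_1=H_2$ be any nonzero real Hilbert space, and take
$$Q=\{0\},\qquad A=S_i=I,\qquad \xi_i=\lambda_n=\beta_n=\tfrac12,\qquad \alpha_n=\frac{2t-1}{n}.$$
Then $F=\{0\}$, all hypotheses of [7, Theorem 12] hold, and $\max_nt_n=t_1=t$. Since $B_1=tI$ and $W_1=I$,
$$y_1=(1-t)x_0,\qquad g_1=(1-t+t^2)x_0,\qquad z_1=sx_0,$$
where $s=1+t(t-1)/2>1$. For $\|x_0\|$ large enough,
$$\|z_1\|^2-\|x_1\|^2=(s^2-1)\|x_0\|^2>(2t-1)k\big(k+(t-1)\|x_0\|\big)=\varepsilon_1.$$
Hence $0\notin C_2$. All later iterates $x_n$ lie in the closed set $C_2$, so they cannot converge to $P_Fx_0=0$.
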